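# A SHORT PROOF OF THE RANK-4 PROPERTY OF SMALL EXTREMAL PERTURBATIONS IN SYMPLECTIC PSEUDOSPECTRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guglielmi, Kressner and Lubich compute extremal points of symplectic pseudospectra by means of a differential equation for a Hamiltonian matrix $\Omega$. They proved that, for a simple eigenvalue off the unit circle, its stationary points of sufficiently small norm have rank at most 4. We obtain this theorem from a single geometric series estimate, without any existence or uniqueness argument. The proof also makes the smallness condition explicit: if the perturbed eigenvalue is simple and off the unit circle, then $\|\Omega\|_2<\pi/4$ suffices. An example shows that the rank bound can fail at $\|\Omega\|_2=\pi$.

**Key words.** Symplectic pseudospectrum, low-rank perturbation, Hamiltonian matrix, derivative of the matrix exponential.

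**AMS subject classifications.** 15A18, 15A16, 65F15

## 1. Introduction.

Let $n=2d$, and let $A\in\mathbb C^{n\times n}$ be symplectic:

$$A^*JA=J,\qquad J=\begin{pmatrix}0&I_d\\-I_d&0\end{pmatrix}.$$

If $\Omega$ is Hamiltonian, meaning that $\Omega^*J+J\Omega=0$, then $e^\Omega A$ is again symplectic. Bounding the Frobenius norm of $\Omega$ gives the *symplectic $\varepsilon$-pseudospectrum*

$$\widetilde\Lambda_\varepsilon(A)=\bigcup\big\{\operatorname{spec}(e^\Omega A):\ \Omega\text{ Hamiltonian},\ \|\Omega\|_F\le\varepsilon\big\}. \tag{1.1}$$

Guglielmi, Kressner and Lubich [GKL14] find points of locally maximal modulus in this set by following a differential equation for $\Omega$ to a stationary point. Their low-rank algorithms rest on the *rank-4 property* [GKL14, Theorem 3.7]: for a simple eigenvalue of $A$ off the unit circle and sufficiently small $\varepsilon$, the stationary points have rank at most 4.

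For additive perturbations from a linear space, rank properties can be read off from the stationarity condition, which makes the perturbation a multiple of a projected rank-1 matrix. See [GL11, GL13] for complex and real matrices, [GKL15] for Hamiltonian matrices, [GLS23] for general linear structures, and [NP26] for a recent survey. For (1.1) the condition reads

$$d\exp_{\Omega^*}(G)=\gamma\,\Omega, \tag{1.2}$$

with a scalar $\gamma$ and a matrix $G$ of rank at most 2. The left-hand side is an infinite series of commutators involving $\Omega^*$, and its rank is not apparent.

The proof in [GKL14], which is the only one we know of, is indirect. It first shows that there are exactly two stationary points for small $\varepsilon$. This requires solving a limiting equation, proving that its Jacobian is invertible, applying the implicit function theorem and excluding distant solutions. A symplectic QR decomposition then yields an auxiliary $4\times4$ problem. A solution of that problem is lifted to dimension $n$, shown to be stationary, and identified with the given stationary point by uniqueness.

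Here we work with the given stationary point alone. We solve (1.2) for $G$ and apply the result to a vector $v$ with $Gv=G^*v=0$. The number $m=\max(\|\Omega v\|,\|\Omega^*v\|)$ then satisfies $m\le qm$ with $q<1$, and so it vanishes.

The theorem and the subspace of dimension at most 4 appearing in it are due to [GKL14]. That paper also expresses stationarity through $d\exp^{-1}$ (its Theorem 3.5) and uses the standard norm bound for iterated commutators (its Lemma 4.1), though not in its proof of the rank property. The power series of $d\exp^{-1}$ is classical; see [HLW06, Sect. III.4]. What we add is the observation that, on a fixed vector, the commutator bound retains the factor $m$.

Section 2 contains the complete proof, which uses no result from the papers above. Section 3 enlarges the admissible norm, treats truncations of the differential equation, and shows that a restriction on the norm is necessary.

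We write $\|\cdot\|$ for the Euclidean vector norm, $\|\cdot\|_2$ for the spectral norm, and $\langle X,Y\rangle=\operatorname{trace}(X^*Y)$. Further, $X_{\rm herm}=\frac12(X+X^*)$ and

$$\operatorname{ad}_X(Y)=XY-YX,\qquad d\exp_X(Y)=\sum_{k\ge0}\frac{1}{(k+1)!}\operatorname{ad}_X^k(Y). \tag{1.3}$$

## 2. Stationary points in the Lie algebra.

### 2.1. The differential equation.

Let $\Omega\ne0$ be Hamiltonian, and let $\lambda$ be a simple eigenvalue of $e^\Omega A$. Choose a left eigenvector $x$ and a right eigenvector $y$ with $\|x\|=\|y\|=1$ and $x^*y>0$, and put

$$G=J^{\rm T}(Jxy^*)_{\rm herm}=\tfrac12\big(xy^*-(Jy)(Jx)^*\big). \tag{2.1}$$

In this notation, the differential equation [GKL14, (3.7)] is

$$\dot\Omega=d\exp_{\Omega^*}(G)-\gamma\,\Omega,\qquad \gamma=\frac{\langle G,\Omega\rangle}{\|\Omega\|_F^2}. \tag{2.2}$$

It is considered on the sphere $\|\Omega\|_F=\varepsilon$, and its stationary points satisfy (1.2).

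### 2.2. Proof of the rank-4 property.

The following lemma needs no structure of the matrices.

**LEMMA 2.1.** *Let $\Omega,G\in\mathbb C^{n\times n}$ and $\gamma\in\mathbb C$ satisfy (1.2), with $G\ne0$ and $r=\|\Omega\|_2<1/4$. If $Gv=G^*v=0$, then $\Omega v=\Omega^*v=0$.*

*Proof.* Let $\sum_{k\ge0}b_kz^k$ be the reciprocal of the power series $\sum_{k\ge0}z^k/(k+1)!$, so that

$$b_0=1,\qquad b_k=-\sum_{j=1}^k\frac{b_{k-j}}{(j+1)!}\quad(k\ge1). \tag{2.3}$$

The $b_k$ are real, and $|b_k|\le1$ by induction, because $\sum_{j\ge1}1/(j+1)!<1$. The operator $\operatorname{ad}_{\Omega^*}$ has norm at most $2r<1$, so we may substitute it for $z$ and solve (1.2) for $G$:

$$G=\gamma\Big(\Omega+\sum_{k\ge1}b_kC_k\Big),\qquad C_k=\operatorname{ad}_{\Omega^*}^k(\Omega). \tag{2.4}$$

Since $G\neq0$, we have $\gamma\ne0$. Applying (2.4) and its adjoint to $v$ therefore gives

$$\Omega v=-\sum_{k\ge1}b_kC_kv,\qquad \Omega^*v=-\sum_{k\ge1}b_kC_k^*v. \tag{2.5}$$

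Put $m=\max(\|\Omega v\|,\|\Omega^*v\|)$. Both $C_k$ and $C_k^*$ are signed sums of $2^k$ products of $k+1$ factors, each factor being $\Omega$ or $\Omega^*$. Such a product maps $v$ to a vector of norm at most $r^km$: the rightmost factor gives at most $m$, and each of the others has norm $r$. Hence (2.5) yields

$$m\le qm,\qquad\text{where}\quad q=\sum_{k\ge1}|b_k|(2r)^k. \tag{2.6}$$

As $q\le 2r/(1-2r)<1$, we conclude that $m=0$. ∎

**THEOREM 2.2.** *Let $A$ be symplectic, and let the Hamiltonian matrix $\Omega$ be a stationary point of (2.2) for a simple eigenvalue $\lambda$ of $e^\Omega A$. If $|\lambda|\ne1$ and $\|\Omega\|_2<1/4$, then*

$$\operatorname{range}\Omega\subseteq\operatorname{span}\{x,y,Jx,Jy\}.$$

*In particular, $\operatorname{rank}\Omega\le4$.*

*Proof.* Since $B=e^\Omega A$ is symplectic, $y^*Jy=(By)^*J(By)=|\lambda|^2y^*Jy$, and so $y^*Jy=0$. By (2.1), $y^*Gy=\frac12y^*x>0$, whence $G\ne0$.

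If $v$ is orthogonal to $x,y,Jx,Jy$, then $Gv=G^*v=0$ by (2.1). Lemma 2.1 gives $\Omega^*v=0$, that is, $v$ is orthogonal to the range of $\Omega$. ∎

This contains [GKL14, Theorem 3.7], whose hypotheses concern the unperturbed matrix.

**COROLLARY 2.3** (Guglielmi, Kressner and Lubich). *Let $\lambda_0$ be a simple eigenvalue of the symplectic matrix $A$, with $|\lambda_0|\ne1$, and let (2.2) be formed with the eigenvalue $\lambda$ of $e^\Omega A$ that continues $\lambda_0$. For all sufficiently small $\varepsilon>0$, every stationary point with $\|\Omega\|_F=\varepsilon$ has rank at most 4.*

*Proof.* By continuity, $\lambda$ is simple and off the unit circle for all $\Omega$ near $0$. Since $\|\Omega\|_2\le\varepsilon$, Theorem 2.2 applies. ∎

## 3. Scope of the argument.

None of the following is needed for Corollary 2.3.

### 3.1. Larger perturbations.

The sum in (2.6) can be evaluated exactly.

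**THEOREM 3.1.** *Lemma 2.1 and Theorem 2.2 remain true with $\pi/4$ in place of $1/4$.*

*Proof.* We use the classical expansion

$$\sum_{k\ge0}b_kz^k=\frac{z}{e^z-1}=-\frac z2+\frac z2\coth\frac z2,\qquad |z|<2\pi,$$

in which the $k!\,b_k$ are the Bernoulli numbers. Thus $b_1=-\frac12$, and for $j\ge1$ we have $b_{2j+1}=0$ and $(-1)^{j-1}b_{2j}>0$. Since the radius of convergence is $2\pi$, the derivation of (2.4)–(2.6) is valid for $0<r<\pi$. Taking the even part at $z=2ir$ gives

$$r\cot r=1-\sum_{j\ge1}|b_{2j}|(2r)^{2j}.$$

Therefore $q=1+r-r\cot r$, which is smaller than 1 for $0<r<\pi/4$. ∎

### 3.2. Truncated differential equations.

The algorithms of [GKL14, Sect. 4] start from the equations

$$\dot\Omega=\sum_{k=0}^p\frac1{(k+1)!}\operatorname{ad}_{\Omega^*}^k(G)-\gamma\,\Omega, \tag{3.1}$$

with $G$ and $\gamma$ as in (2.1) and (2.2). The low rank of their equilibria is stated there without a separate proof. Our argument gives the upper bound under a norm condition that does not depend on $p$.

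**THEOREM 3.2.** *For every $p\ge0$, Theorem 2.2, with its bound $\|\Omega\|_2<1/4$, also holds for the stationary points of (3.1).*

*Proof.* The coefficients of the reciprocal of $\sum_{k=0}^pz^k/(k+1)!$ satisfy (2.3) with the sum restricted to $j\le\min(k,p)$. They are again real and bounded by 1 in modulus, and the rest of the proofs of Lemma 2.1 and Theorem 2.2 is unchanged. ∎

### 3.3. An example of full rank.

Let

$$A=\begin{pmatrix}D&0\\0&D^{-1}\end{pmatrix},\qquad D=\operatorname{diag}(d+1,d,\dots,2),\qquad\Omega=\pi J.$$

Then $A$ is symplectic, $\Omega$ is Hamiltonian, and $e^\Omega A=-A$. The dominant eigenvalue $\lambda=-(d+1)$ is simple and lies off the unit circle. With the coordinate vectors $e_i$, we have $x=y=e_1$ and

$$G=\tfrac12\big(e_1e_1^*-e_{d+1}e_{d+1}^*\big).$$

Here $\langle G,J\rangle=0$, so that $\gamma=0$. Moreover $GJ=-JG$, which gives $\operatorname{ad}_{\Omega^*}^k(G)=(-2\pi J)^kG$ and

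$$d\exp_{\Omega^*}(G)=(-2\pi J)^{-1}\big(e^{-2\pi J}-I\big)G=0.$$

Thus $\Omega$ is a stationary point of (2.2) of rank $n$, with $\|\Omega\|_2=\pi$. Taking $n\ge6$ shows that $\pi/4$ in Theorem 3.1 cannot be replaced by any number greater than $\pi$.

**REMARK 3.1.** *According to [GKL14, Remark 3.1], the stationary points found numerically had rank 4 even for large $\varepsilon$. The example shows that this cannot hold for all stationary points. It is not a global maximizer, however, since the positive multiple of $G$ with the same Frobenius norm gives a larger spectral radius. We do not decide whether global maximizers have rank at most 4 for every $\varepsilon$, nor do we determine the best constant in Theorem 3.1.*
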